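# A lower bound for triangles on the fibers of the shell distribution model, and a case of Turán's (3,4)-conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karwa, Pelsmajer, Petrović, Stasi and Wilburne determined the largest number of triangles in a graph with a prescribed shell distribution and left the smallest number open. We prove an explicit lower bound for every shell distribution. It is exact for exponentially many distributions of degeneracy $m$. It is asymptotically exact when the innermost core is $K_{m+1}$ and all lower shells have a common positive size $o(m)$. Consequently, the largest number of triangles that a shell distribution of degeneracy $m$ can force is $(2/3-o(1))m^3$, which matches one of their constructions. The underlying inequality also shows that, for $m\ge2$ and $n\ge 3m-2$, the minimum number of triangles in a maximal $m$-degenerate graph on $n$ vertices is $m(m-1)(2m-1)/3$. Finally, it proves Turán's (3,4)-conjecture, for every number of vertices, within a class of triple systems defined by ordered graphs. This class contains the examples of Turán and Kostochka.

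## 1. Introduction

The triangle count of a network is informative only when compared with what the other features of the network already dictate. One such feature is the core decomposition of Seidman (1983). Karwa et al. (2017) used its summary, the shell distribution, as the sufficient statistic of an exponential random graph model. Van Koevering et al. (2021) used graphs with fixed core numbers as a null model for subgraph counts. In both settings one wants to know the range of the triangle count on a *fiber*, the set of all graphs with a given shell distribution.

Karwa et al. (2017, Section 6) found the maximum and minimum number of edges on a fiber, and the maximum number of triangles. For the minimum number of triangles they gave two constructions and noted the difficulty of finding an explicit lower bound. Their first construction shows that every fiber of degeneracy $m$ contains a graph with at most $m(m-1)(2m-1)/3$ triangles. The innermost core by itself forces at most about a quarter of that number.

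This paper supplies a lower bound that takes every shell into account. The results are the following.

1. In Section 3 we prove an inequality for cliques in ordered graphs and deduce a lower bound on every fiber.
2. In Section 4 we show that the bound is exact for exponentially many fibers. It is asymptotically exact when the innermost core is $K_{m+1}$ and the lower shells have a common positive size $o(m)$. We also find the minimum number of triangles in a maximal $m$-degenerate graph on at least $3m-2$ vertices.
3. In Section 5 we show that the innermost shell determines the minimum up to a factor of $4$, and that $4$ is best possible. In the worst case, the first construction of Karwa et al. can be improved only in lower-order terms.
4. In Section 6 we prove the exact form of Turán's (3,4)-conjecture for triple systems that arise from ordered graphs.

Triangle minimization has a long history. Goodman (1959), Razborov (2008) and Liu et al. (2020) treat graphs with a given number of edges, and Lo (2012) treats graphs with a given minimum degree. These results apply to one core at a time, so they do not use the nesting of the cores.

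Turán's conjecture says that a triple system with no tetrahedron has at most as many triples as Turán's example, whose density tends to $5/9$. The best general bound we know of is just below $0.5578$ (Jeong et al., 2026). One obstacle is the large family of examples attaining the conjectured value (Kostochka, 1982; Fon-der-Flaass, 1988; Frohmader, 2008). The closest precedent for Section 6 is Razborov (2011), who proved the asymptotic bound for another class containing Kostochka's examples, defined through oriented graphs. Our bound is exact, and the proof is an elementary induction.

## 2. Technical preliminaries: shells and vertex orders

All graphs are simple. We write $c_\ell(g)$ for the number of $\ell$-vertex cliques of $g$, and $t(g)=c_3(g)$. For integers $x$ and $j\ge0$, we set $\binom xj=0$ whenever $x<j$, including when $x$ is negative. Then $\binom xj$ is non-decreasing in $x$, and Pascal's rule $\binom xj=\binom{x-1}j+\binom{x-1}{j-1}$ holds for all integers $x$ and all $j\ge1$. We write $x_+=\max(x,0)$.

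The *$j$-core* of $g$ is its largest subgraph of minimum degree at least $j$. The *shell index* of a vertex is the largest $j$ such that the $j$-core contains it. The *degeneracy* $m$ is the largest shell index, and we assume $m\ge1$. Let $n_j$ be the number of vertices of shell index $j$. The *shell distribution* is $(n_0,\dots,n_m)$, and the $j$-core has $N_j=n_j+\dots+n_m$ vertices. A distribution is realizable exactly when $n_m\ge m+1$, which we always assume.

We record a distribution by its sorted shell sequence $s$, written as $m=s_1\ge\dots\ge s_n$. This reverses the order used by Karwa et al.

**Definition 1.** An *ordered graph* is a graph whose vertices are listed as $v_1,\dots,v_n$. We write $d_i$ for the number of neighbors of $v_i$ among $v_1,\dots,v_{i-1}$. The number of earlier non-neighbors of $v_i$ is $u_i=u(v_i)=i-1-d_i$.

**Lemma 2** (Karwa et al., 2017, Section 5). *A graph lies in the fiber of $s$ if and only if its vertices can be ordered so that, for every $i$,*

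1. *$v_i$ has at least $s_i$ neighbors $v_j$ with $s_j\ge s_i$, and*
2. *$d_i\le s_i$.*

*In such an order, $v_i$ has shell index $s_i$.*

A graph in the fiber therefore has at most $\sum_i\min(i-1,s_i)$ edges. We call it *full* if it has exactly this many. A full graph has an order with

$$d_i=\min(i-1,s_i)\quad\text{for all } i. \tag{1}$$

Conversely, if an ordered graph satisfies (1), then its first $m+1$ vertices form a clique and both conditions of Lemma 2 hold. It is then a full graph in the fiber.

**Definition 3.** Let $\tau(s)$ be the minimum number of triangles on the fiber of $s$. Let $\tau^*(s)\ge\tau(s)$ be the minimum over the full graphs in that fiber.

The first construction of Karwa et al. makes $v_1,\dots,v_m$ a clique. Each $v_i$ with $m<i\le 2m$ is joined to $s_i$ vertices of this clique. Each later $v_i$ is joined to $s_i$ vertices of the independent set $\{v_{m+1},\dots,v_{2m}\}$. The resulting graph is full, so

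$$\tau^*(s)\le A(s):=\binom m3+\sum_{i=m+1}^{\min(n,2m)}\binom{s_i}2\le\frac{m(m-1)(2m-1)}3. \tag{2}$$

## 3. A lower bound for the number of triangles

All of our main lower bounds come from one inequality. It has a free integer parameter $q$, which the induction lowers by one each time it deletes a vertex.

**Theorem 4.** *For every ordered graph $g$, every $\ell\ge1$ and every integer $q$,*

$$c_\ell(g)\ \ge\ \sum_{i=1}^n\binom{q-u_i}{\ell-1}-(\ell-1)\binom{q+1}{\ell}.$$

*In particular,*

$$t(g)\ \ge\ \sum_{i=1}^n\binom{q-u_i}{2}-2\binom{q+1}{3}. \tag{3}$$

*Proof.* Write $S_\ell(g,q)=\sum_i\binom{q-u_i}{\ell-1}$. We use induction on $n$, for all $\ell$ and $q$ at once. The claim is clear for $n=0$. It is also clear for $\ell=1$, since each term of $S_1$ is at most $1$.

Let $n\ge1$ and $\ell\ge2$. Let $g'=g-v_1$, and let $g''$ be the subgraph induced by the neighbors of $v_1$. Both inherit the order of $g$. Let $u'$ and $u''$ count earlier non-neighbors in $g'$ and $g''$, respectively.

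The vertex $v_1$ contributes $\binom q{\ell-1}$ to $S_\ell(g,q)$. If $w\ne v_1$ is not adjacent to $v_1$, then $u'(w)=u(w)-1$, so

$$\binom{q-u(w)}{\ell-1}=\binom{q-1-u'(w)}{\ell-1}.$$

If $w$ is adjacent to $v_1$, then $u''(w)\le u'(w)=u(w)$, and Pascal's rule gives

$$\binom{q-u(w)}{\ell-1}\le\binom{q-1-u'(w)}{\ell-1}+\binom{q-1-u''(w)}{\ell-2}.$$

Summing over all vertices and applying the induction hypothesis to $g'$ and $g''$, we obtain

$$
\begin{aligned}
S_\ell(g,q)&\le\binom q{\ell-1}+S_\ell(g',q-1)+S_{\ell-1}(g'',q-1)\\
&\le\binom q{\ell-1}+c_\ell(g')+(\ell-1)\binom q\ell+c_{\ell-1}(g'')+(\ell-2)\binom q{\ell-1}\\
&=c_\ell(g)+(\ell-1)\binom{q+1}\ell .
\end{aligned}
$$

The last step uses $c_\ell(g)=c_\ell(g')+c_{\ell-1}(g'')$. ∎

**Theorem 5.** *For every shell sequence $s$ and every integer $q$,*

$$\tau(s)\ \ge\ \sum_{j=0}^m n_j\binom{q+j+1-N_j}{2}-2\binom{q+1}3 .$$

*Proof.* Order a graph in the fiber by non-increasing shell index. If $v$ has shell index $j$, then $v$ and all earlier vertices lie in the $j$-core. Since $v$ has at least $j$ neighbors there, $u(v)\le N_j-1-j$. Now apply (3). ∎

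## 4. Fibers on which the bound is attained

The second construction of Karwa et al. grows a bipartite graph next to a clique. We use the same idea with one additional rule: the two sides take their neighbors from opposite ends of the clique.

Let $p\ge1$, and let $m=r_1\ge r_2\ge\dots\ge r_{2p}\ge0$ be integers. The ordered graph $W$ consists of a clique $K=\{v_1,\dots,v_m\}$ followed by vertices $w_i=v_{m+i}$ for $1\le i\le 2p$. Its remaining edges are as follows.

- The vertices $w_i$ and $w_j$ are adjacent when $i$ and $j$ have opposite parity.
- The vertex $w_i$ is adjacent to the first $r_i$ vertices of $K$ if $i$ is odd, and to the last $r_i$ if $i$ is even.

Thus $w_i$ has $r_i+\lfloor i/2\rfloor$ earlier neighbors. Sorting triangles by how many vertices they have in $K$ gives

$$t(W)=\binom m3+\sum_{i}\binom{r_i}2+\sum_{i\text{ odd}}\ \sum_{j\text{ even}}(r_i+r_j-m)_+ . \tag{4}$$

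**Lemma 6.** *Let $s$ have degeneracy $m$ and length $n\ge m+2p$. Suppose that $s_{m+i}\le r_i+\lfloor i/2\rfloor$ for $1\le i\le 2p$, and that $s_{m+i}\le p$ for $i>2p$. Then $\tau^*(s)\le t(W)$.*

*Proof.* Delete edges from each $w_i$ to earlier vertices until $s_{m+i}$ of them remain. For each $i>2p$, append a vertex $v_{m+i}$ and join it to $s_{m+i}$ vertices of the independent set $\{w_1,w_3,\dots,w_{2p-1}\}$. Neither step creates a triangle, and the result satisfies (1). ∎

### 4.1. Balanced shell sequences

**Definition 7.** A shell sequence of degeneracy $m$ is *balanced*, with parameter $p\ge1$, if $n\ge m+2p$ and

$$s_{m+i}+s_{m+2p+1-i}=m+p\qquad\text{for }1\le i\le 2p .$$

**Theorem 8.** *If $s$ is balanced with parameter $p$, then*

$$\tau^*(s)=\binom m3-m\binom p2-2\binom p3+\sum_{i=1}^{2p}\binom{s_{m+i}+p-i}{2}. \tag{5}$$

*If in addition $n_m=m+1$ and $n_j\le1$ for all $j<m$, then $\tau(s)$ has the same value, and Theorem 5 holds with equality at $q=m+p-1$.*

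*Proof.* Since $s_{m+1}=m$, we have $s_{m+2p}=p$. Put $q=m+p-1$ and order a full graph as in (1). Its first $m$ vertices have $u_i=0$. For $i\ge1$ we have $q-u_{m+i}=s_{m+i}+p-i$, which is negative when $i>2p$. Moreover,

$$
\begin{aligned}
m\binom{q}2&=3\binom m3+2p\binom m2+m\binom p2,\\
\binom{q+1}3&=\binom m3+p\binom m2+m\binom p2+\binom p3 .
\end{aligned}
$$

Hence the right side of (3) equals the right side of (5). This proves the lower bound.

For the upper bound, build $W$ with $r_i=s_{m+i}-\lfloor i/2\rfloor$. This sequence is non-increasing, with $r_1=m$ and $r_{2p}=0$, and Lemma 6 applies. It remains to evaluate $t(W)$.

The indices $i$ and $2p+1-i$ have opposite parity, and balance gives $r_i+r_{2p+1-i}=m$. So each $v\in K$ is adjacent to exactly one of $w_i$ and $w_{2p+1-i}$, and $\sum_ir_i=mp$. Let $\alpha_v$ and $\beta_v$ count the neighbors $w_i$ of $v$ with $i$ odd and even, respectively. Then $\alpha_v+\beta_v=p$, and the double sum in (4) equals

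$$\sum_{v\in K}\alpha_v\beta_v=m\binom p2-\sum_{v\in K}\left[\binom{\alpha_v}2+\binom{\beta_v}2\right].$$

Let $a_i=\lfloor(i-1)/2\rfloor$ be the number of smaller indices with the same parity as $i$, and let $b_i=p-1-a_i$. Since $r$ is non-increasing, the neighbors of $v$ form an initial segment of each parity class. The bracket above is therefore the sum of $a_i$ over the neighbors $w_i$ of $v$. It follows that

$$\sum_{v\in K}\alpha_v\beta_v=m\binom p2-\sum_ir_ia_i=\sum_ir_ib_i-m\binom p2 .$$

The numbers $b_i$ take each of the values $0,\dots,p-1$ twice, so $\sum_i\binom{b_i}2=2\binom p3$. Using $\binom r2+rb=\binom{r+b}2-\binom b2$ in (4), we get

$$t(W)=\binom m3-m\binom p2-2\binom p3+\sum_i\binom{r_i+b_i}2 .$$

Since $r_i+b_i=s_{m+i}+p-i$, this proves (5).

Under the additional hypothesis, the innermost core is a clique and every other vertex is alone in its shell. Lemma 2 then forces (1), so every graph in the fiber is full. A vertex of shell index $j$ has exactly $N_j-1-j$ earlier non-neighbors, so Theorem 5 coincides with (3). ∎

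The last part of Theorem 8 covers $2^{\Omega(m)}$ sequences. To see this, take $p=\lfloor m/5\rfloor$ and $n=m+2p$. Choose $s_{m+2}>\dots>s_{m+p}$ freely among the integers strictly between $(m+p)/2$ and $m$, and let balance determine the remaining entries.

**Example 9.** Let $m=3p-1$. The distribution $(1,\dots,1,m+1)$ has $s_{m+i}=m+1-i$, so it is balanced. Formula (5) becomes

$$\tau(s)=(3p-1)(p-1)^2-\frac{p(p-1)(p-2)}3+\frac{p(2p-1)(8p-5)}3=(2p-1)^3 .$$

| $m$ | Triangles in the innermost core | Minimum $\tau(s)$ | Upper bound $A(s)$ |
|---|---|---|---|
| 5 | 20 | 27 | 30 |
| 8 | 84 | 125 | 140 |
| 11 | 220 | 343 | 385 |

**Remark 10.** Karwa et al. give a recursion for the number $B$ of triangles in their second construction. As printed in the arXiv version, it omits the new triangles that have one vertex in the clique and one on each side. Its output can therefore fall below the true minimum. For the distribution $(1,1,1,1,1,6)$ it returns $23$, while $\tau(s)=27$. Triangles of the omitted kind make up the double sum in (4).

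### 4.2. Maximal $m$-degenerate graphs

When $s_1=\dots=s_n=m$, the full graphs are the graphs of degeneracy $m$ with $mn-\binom{m+1}2$ edges. These are the *maximal $m$-degenerate graphs* of Lick and White (1970).

**Theorem 11.** *Let $m\ge2$. For $n\ge3m-2$, the minimum number of triangles in a maximal $m$-degenerate graph on $n$ vertices is*

$$\frac12\binom{2m}3=\frac{m(m-1)(2m-1)}3 .$$

*For $m+1\le n<3m-2$, the minimum is smaller.*

*Proof.* By (1), we may order the graph so that $u_i=(i-1-m)_+$. Take $q=2m-1$ in (3). If $n\ge3m-2$, then $n-m-1\ge q-2$, and

$$t(g)\ge m\binom{2m-1}2+\sum_{x=0}^{q-2}\binom{q-x}2-2\binom{2m}3=\left(\frac32+1-2\right)\binom{2m}3 .$$

The matching upper bound is (2).

For the second claim, take $W$ with $p=m$ and $r_i=m-\lfloor i/2\rfloor$. It satisfies (1), and by the proof of Theorem 8 it attains the minimum on $3m$ vertices. The vertex $v_{3m-2}=w_{2m-2}$ forms a triangle with $w_1$ and $v_m$. So for $m+1\le n<3m-2$, the first $n$ vertices induce a maximal $m$-degenerate graph with fewer triangles. ∎

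### 4.3. Shells of equal size

We next allow the lower shells to be large, and we minimize over the whole fiber.

**Theorem 12.** *Let $h\ge1$, and let $s$ have distribution $n_m=m+1$ and $n_j=h$ for $0\le j<m$. Then*

$$\tau(s)=\frac23\left(\frac{h+1}{h+2}\right)^2m^3+O(hm^2),$$

*where the implied constant is absolute.*

*Proof.* Put $\rho=(h+1)/(h+2)$ and $q=\lfloor2\rho m\rfloor$. For $j=m-i$ we have $N_j-j-1=(h+1)i$. Since $q\le(h+1)m$, Theorem 5 reads

$$\tau(s)\ge(m+1-h)\binom q2+h\sum_{i\ge0}\binom{q-(h+1)i}2-2\binom{q+1}3 .$$

By monotonicity,

$$(h+1)\sum_{i\ge0}\binom{q-(h+1)i}2\ge\sum_{x\ge0}\binom{q-x}2=\binom{q+1}3 .$$

Therefore

$$\tau(s)\ge(m+1-h)\binom q2-\frac1\rho\binom{q+1}3=\frac23\rho^2m^3+O(hm^2).$$

For the upper bound, take

$$p=\left\lceil\frac{hm}{h+2}\right\rceil,\qquad r_i=\left\lceil m\left(1-\frac{i-1}{2p}\right)\right\rceil .$$

We check the hypotheses of Lemma 6, using $s_{m+i}=m-\lceil(i-1)/h\rceil$. First, $2p\le2(hm+2)/3\le hm+1=n-m$. Next, $m/(2p)\le 1/2+1/h$, so for $i\le2p$,

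$$r_i+\lfloor i/2\rfloor\ge m-(i-1)\left(\frac12+\frac1h\right)+\frac{i-1}2\ge s_{m+i}.$$

Finally, for $i>2p$ we have $s_{m+i}\le m-2p/h\le p$.

Since $m/3\le p\le m$, replacing the sums in (4) by integrals introduces an error of $O(m^2)$. Hence

$$
\begin{aligned}
t(W)&=\frac{m^3}6+2pm^2\int_0^1\frac{x^2}2\,dx+p^2m\int_0^1\!\!\int_0^1(x+y-1)_+\,dx\,dy+O(m^2)\\
&=\frac{m(m+p)^2}6+O(m^2).
\end{aligned}
$$

As $m+p=2\rho m+O(1)$, this equals $\frac23\rho^2m^3+O(m^2)$. ∎

## 5. The contribution of the outer shells

The usual count of common neighbors gives a lower bound that depends only on the innermost shell:

$$\Gamma(s)=\frac{m\,n_m\,(2m-n_m)_+}6 .$$

We can now determine how far the minimum may exceed it.

**Theorem 13.** *Every shell sequence satisfies $\Gamma(s)\le\tau(s)\le4\Gamma(s)$. Neither constant can be improved, even among sequences with $n_m=m+1$. Moreover, over all shell sequences of degeneracy $m$,*

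$$\max_s\tau(s)=\frac23m^3-O(m^{5/2}).$$

*Proof.* Put $x=(2m-n_m)_+$, so that $x\le m-1$. The innermost core has at least $mn_m/2$ edges, and each lies in at least $x$ triangles. Hence $\tau(s)\ge\Gamma(s)$.

For the upper bound, let $J$ be a clique on $x$ vertices joined completely to an independent set of size $m-x$. Use $J$ in place of the initial clique in the construction leading to (2). Each vertex of $J$ has at least $x$ neighbors in $J$, and $m-x$ further neighbors $v_i$ with $s_i=m$. Each $v_i$ outside $J$ has exactly $s_i$ earlier neighbors. By Lemma 2, the graph lies in the fiber.

The number of edges of $J$ satisfies $e(J)\le x(2m-x)/2=xn_m/2$. There are at most $me(J)/3$ triangles inside $J$. Each of $v_{m+1},\dots,v_{2m}$ is the last vertex of at most $e(J)$ triangles, and later vertices add none. The total is at most $\frac43me(J)\le4\Gamma(s)$.

If $n_m=m+1$, then $\Gamma(s)=\binom{m+1}3$, and this equals $\tau(s)$ when there are no other shells. On the other hand, Theorem 12 with $h=\lceil\sqrt m\rceil$ gives

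$$\tau(s)\ge\frac23m^3-O(m^{5/2})=(4-o(1))\Gamma(s).$$

Together with (2), this proves the remaining claims. ∎

## 6. Ordered graphs and Turán's (3,4)-problem

A triple system is *tetrahedron-free* if no four vertices span all four of their triples. Turán's example has three classes $V_0,V_1,V_2$ whose sizes differ by at most one. It consists of the triples meeting all three classes, and those with two vertices in $V_i$ and one in $V_{i-1}$, with indices modulo $3$.

For $n=3k$, $3k+1$ and $3k+2$, this example omits $k(k-1)(2k-1)$, $k^2(2k-1)$ and $k^2(2k+1)$ triples, respectively. Each of these numbers equals $k\binom{n-k-1}2$. The conjecture is that no tetrahedron-free system omits fewer.

**Definition 14.** For an ordered graph $g$, let $\mathcal H(g)$ consist of the triples whose first two vertices are adjacent and which do not form a triangle in $g$.

Every $\mathcal H(g)$ is tetrahedron-free. Indeed, suppose that four vertices span all their triples. The triples containing the last vertex show that the first three vertices are pairwise adjacent. Those three then form a triangle, which does not belong to $\mathcal H(g)$.

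**Theorem 15.** *Let $n\ge3$ and $k=\lfloor n/3\rfloor$. The maximum of $|\mathcal H(g)|$ over all ordered graphs $g$ on $n$ vertices is*

$$\binom n3-k\binom{n-k-1}2 .$$

*Proof.* A triple is omitted from $\mathcal H(g)$ if its first two vertices are non-adjacent or if it is a triangle. Thus

$$\binom n3-|\mathcal H(g)|=\sum_{j=1}^nu_j(n-j)+t(g). \tag{6}$$

Put $q=n-k-1$ and $f_j(u)=u(n-j)+\binom{q-u}2$. By (3), the right side of (6) is at least $\sum_jf_j(u_j)-2\binom{q+1}3$. The difference

$$f_j(u+1)-f_j(u)=(n-j)-(n-k-2-u)_+$$

is non-positive for $u\le j-k-2$ and non-negative for $u\ge j-k-1$. So on the non-negative integers, $f_j$ is minimized at $(j-k-1)_+$. Consequently,

$$\sum_jf_j(u_j)\ge k\binom q2+\sum_{x=0}^q\left[x(q-x)+\binom{q-x}2\right]=k\binom q2+2\binom{q+1}3 .$$

Hence at least $k\binom q2$ triples are omitted.

For equality, list $V_0,V_1,V_2$ in that order. Make $V_0$ a clique, join $V_1$ completely to $V_0\cup V_2$, and add no other edges. Then $\mathcal H(g)$ is Turán's example. ∎

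Kostochka's examples have the following description (Fon-der-Flaass, 1988; Razborov, 2011). Label the vertices of three classes $V_0,V_1,V_2$ by real numbers, so that no two labels from different classes sum to zero. For $v\in V_i$ and $w\in V_{i+1}$, draw the arc $v\to w$ if their labels have negative sum, and $w\to v$ otherwise. Omit a triple if it lies inside one class, or if one of its vertices has arcs to both of the others. Keep all remaining triples.

**Proposition 16.** *Every triple system obtained in this way equals $\mathcal H(g)$ for some ordered graph $g$.*

*Proof.* Give a vertex of $V_1$ the negative of its label as a key, and give a vertex of $V_2$ its label as a key. List $V_0$ first, and then $V_1\cup V_2$ by increasing key. All arcs with tail in $V_1\cup V_2$ now point backwards. Let the edges of $g$ be these arcs together with all pairs in $V_0$. Along each of $V_1$ and $V_2$, the neighborhoods in $V_0$ are nested and decreasing.

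A triple $x<y<z$ is omitted from $\mathcal H(g)$ in exactly three situations.

1. The vertex $z$ is adjacent to both $x$ and $y$. These are the triples inside $V_0$, and those in which a vertex of $V_1\cup V_2$ has arcs to both others.
2. The vertex $x$ is adjacent to neither $y$ nor $z$. These are the triples inside $V_1$ or $V_2$, and those in which a vertex of $V_0$ has arcs to both others.
3. The only edge is $xz$. Then $y$ and $z$ lie together in $V_1$ or $V_2$, and $x\in V_0$. This contradicts the nesting of the neighborhoods, so it does not occur.

The two systems therefore omit the same triples. ∎

**Remark 17.** For a maximal $m$-degenerate graph on $3m$ vertices, ordered as in (1), the sum in (6) equals $\binom{2m}3$. Such a graph with even one triangle fewer than the construction of Karwa et al. would thus have disproved Turán's conjecture. Inserting the density bound of Jeong et al. (2026) into (6) gives about $0.657m^3$ triangles, short of the value in Theorem 11.

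## 7. Discussion

The outer shells of a graph can force about three times as many triangles as its innermost core contains. When the fit of the shell distribution model is judged by a triangle count, Theorem 5 and $\Gamma(s)$ give baselines that every graph in the fiber must reach.

We have not determined $\tau(s)$ for all shell sequences. Theorem 5 is weak for large shells, because it ignores the order of the vertices within a shell. The case of a single shell is the minimum degree problem of Lo (2012), which we do not address. Theorem 4 also bounds larger cliques, but we make no claim of sharpness on fibers for $\ell\ge4$. Likewise, Theorem 15 concerns only the systems $\mathcal H(g)$ and does not improve the general bound in Turán's problem.

A natural next question is the joint range of edges and triangles. On a single-shell fiber with $n\ge3m$, the graph $K_{m,n-m}$ has $m(n-m)$ edges and no triangles. By Theorem 11, having $\binom m2$ more edges forces $\frac12\binom{2m}3$ triangles. What is the minimum number of triangles between these two edge counts?

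## References

D. G. Fon-der-Flaass. Method for construction of (3,4)-graphs. *Mathematical Notes*, 44, 1988.

A. Frohmader. More constructions for Turán's (3,4)-conjecture. *Electronic Journal of Combinatorics*, 15, 2008. arXiv:0806.4208.

A. W. Goodman. On sets of acquaintances and strangers at any party. *American Mathematical Monthly*, 66, 1959.

G. Jeong, S. Park, S. Im, J. Lee, and H. Yang. A new upper bound for the Turán density of the tetrahedron. arXiv:2609.27495, 2026.

V. Karwa, M. J. Pelsmajer, S. Petrović, D. Stasi, and D. Wilburne. Statistical models for cores decomposition of an undirected random graph. *Electronic Journal of Statistics*, 11, 2017. arXiv:1410.7357.

A. V. Kostochka. A class of constructions for Turán's (3,4)-problem. *Combinatorica*, 2, 1982.

D. R. Lick and A. T. White. $k$-degenerate graphs. *Canadian Journal of Mathematics*, 22, 1970.

H. Liu, O. Pikhurko, and K. Staden. The exact minimum number of triangles in graphs with given order and size. *Forum of Mathematics, Pi*, 8, 2020. arXiv:1712.00633.

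A. Lo. Cliques in graphs with bounded minimum degree. *Combinatorics, Probability and Computing*, 21, 2012. arXiv:1009.5296.

A. A. Razborov. On the minimal density of triangles in graphs. *Combinatorics, Probability and Computing*, 17, 2008.

A. A. Razborov. On the Fon-der-Flaass interpretation of extremal examples for Turán's (3,4)-problem. *Proceedings of the Steklov Institute of Mathematics*, 274, 2011. arXiv:1008.4707.

S. B. Seidman. Network structure and minimum degree. *Social Networks*, 5, 1983.

K. Van Koevering, A. R. Benson, and J. Kleinberg. Random graphs with prescribed $k$-core sequences: a new null model for network analysis. *Proceedings of the Web Conference*, 2021. arXiv:2102.12604.
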